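# Generalized Derivatives of Lexicographic Linear Programs from an Additive Number of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal values of a lexicographic linear program are nonsmooth functions of its data. For $k+1$ objectives, the method of Gomez, Höffner, Khan and Barton solves $(k+1)(q+1)$ linear programs to obtain these values and their lexicographic directional derivative along $q$ right-hand side directions. It is shown here that, under the same assumptions, it suffices to find the optimal supports of $k+q+1$ linear programs. None is larger than the original program, each is set up by one Gaussian elimination, and no small weights are used. The same count holds when the cost vectors depend affinely on a second group of parameters, provided that the optimal values are finite and continuous near the point of interest. In this setting, $k+2$ linear programs give an element of the Bouligand subdifferential for almost every choice of a single direction. At interior right-hand sides, the count $k+q+1$ also extends to factored perturbations of the constraint matrix and costs. This extension uses a uniqueness condition, which is proved necessary for lexicographic smoothness when $k\ge1$.

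**Keywords** Lexicographic Linear Programming · Lexicographic Differentiation · Generalized Derivatives · Optimal Partitions · Sensitivity Analysis

**Mathematics Subject Classification (2020)** 49J52 · 90C05 · 90C29 · 90C31

## 1 Introduction

In a lexicographic linear program (LLP), several linear objectives are minimized in order of priority over one polyhedron. LLPs select unique exchange fluxes in dynamic flux balance analysis [1] and express ranked goals in multiobjective planning [2]. When such a model sits inside an equation-solving or optimization problem, the outer method needs generalized derivatives of the optimal values. Lexicographic directional derivatives (LD-derivatives) [3,4] suit this purpose: they obey an exact chain rule and, for piecewise differentiable functions, yield elements of the B-subdifferential. Their drawback is their cost.

For a single linear program (LP) with a variable right-hand side, the LD-derivative along $q$ directions is obtained in [5] from $q$ further LPs. Song and Barton [6] treat single-objective convex programs, including LPs with variable costs. The closest work is that of Gomez, Höffner, Khan and Barton [7], who consider $k+1$ objectives and a variable right-hand side. Their Proposition 3.4 uses one LP for each pair of an objective and a direction, so the values and the derivative together take $(k+1)(q+1)$ LPs. These LPs grow, because they carry earlier optimal values as coefficients. Priorities can instead be handled symbolically inside a specialized solver [2,8–10]. They can also be replaced by numerical weights [11], but the weights may have to be exponentially spread (Appendix B).

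This paper replaces the product by a sum. Under the assumptions of [7], the optimal supports of $k+q+1$ LPs, none larger than the original, determine the values and the whole LD-derivative. Thus each direction adds one LP to the $k+1$ used in a sequential evaluation of the LLP. Theorem 3.1 proves this while also allowing the costs to depend affinely on separate parameters, as long as the optimal values remain locally finite and continuous. Theorem 3.2 gives the same count for a class of matrix perturbations at interior right-hand sides, under a uniqueness condition that is necessary when $k\ge1$.

Several ingredients are classical. Optimal supports, also called optimal partitions, rest on the theorem of Goldman and Tucker [12] and were used for parametric LPs in [13]. Solving an LLP by discarding variables level by level is an idea of Akgül, developed in [14]. Fixing and freeing variables is the mechanism of Tardos's method [15,16], and layers of variables were used by Vavasis and Ye [17]. Traversing a two-index recursion by antidiagonals is the usual wavefront schedule [18]. The argument here turns on two further facts. The LPs on one antidiagonal can be given disjoint sets of variables, so that they merge without growth in size. Continuity then allows the cost perturbations on one antidiagonal to be added together.

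Section 2 collects the preliminaries. Section 3 develops the algorithm and proves the main results. Section 4 works through an example, and Section 5 lists what remains open.

## 2 Mathematical Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\operatorname{supp}x=\{r:x_r\ne0\}$. Index sets used as subscripts select entries or columns, $e_r$ is a unit vector, and $J$ denotes a Jacobian. A vector is *lexicographically nonnegative* if it is zero or its first nonzero entry is positive. "For small $\varepsilon$" means for all $\varepsilon$ in some interval $]0,\varepsilon_0[$.

### 2.1 Definition of LLPs

Let $A\in\mathbb R^{m\times n}$. Let $b(p)\in\mathbb R^m$ and $C(p)=[c_0(p)\ \cdots\ c_k(p)]\in\mathbb R^{n\times(k+1)}$ be affine functions of $p\in\mathbb R^{n_p}$. The vector of optimal values is

$$h(p)=\operatorname{lex\,min}\{C(p)^{T}x:\ Ax=b(p),\ x\ge0\}.\tag{1}$$

**Assumption 2.1** The matrix $A$ has full row rank, and (1) has a solution for every $p$ in a neighborhood of $p_0$.

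Under this assumption $b(p_0)$ may lie on the boundary of $\operatorname{cone}A:=\{Ax:x\ge0\}$.

A *basis* is a set $B$ of $m$ indices with $A_B$ invertible. Let $x^B(z)$ be the solution of $Ax=z$ supported on $B$. Let $s^B(d)=d-A^TA_B^{-T}d_B$ be the reduced cost vector of $d$. Define the polynomial map

$$h^B(p)=C(p)^Tx^B(b(p)).$$

The basis $B$ is *optimal at $p$* if $x^B(b(p))\ge0$ and every row of $[s^B(c_0(p))\ \cdots\ s^B(c_k(p))]$ is lexicographically nonnegative. The next fact is known [1,2].

**Lemma 2.1** *If $B$ is optimal at $p$, then $x^B(b(p))$ solves (1). An optimal basis exists if (1) is feasible and $C(p)^Tg$ is lexicographically nonnegative for all $g\ge0$ with $Ag=0$. In particular, one exists if (1) has a solution.*

*Proof:* For feasible $x$ and any $d$, we have $d^T(x-x^B(b(p)))=s^B(d)^Tx$. This gives the first claim.

For the second, the cost $\sum_i\varepsilon^ic_i(p)$ is nonnegative on the finitely many extreme rays of $\{g\ge0:Ag=0\}$ for small $\varepsilon$. The LP with this cost therefore has a primal and dual feasible basis. One basis serves for a sequence $\varepsilon\downarrow0$, and that basis is optimal at $p$. □

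### 2.2 Lexicographically Smooth Functions

**Definition 2.1** [3,4] A function $f$ is *l-smooth* at $p_0$ if it is Lipschitz near $p_0$ and, for every matrix $M=[w_1\ \cdots\ w_q]$, the iterated one-sided directional derivatives

$$f^{(0)}=f'(p_0;\cdot),\qquad f^{(j)}=[f^{(j-1)}]'(w_j;\cdot),\quad j=1,\dots,q,$$

exist. Its *LD-derivative* is $f'(p_0;M)=[f^{(0)}(w_1)\ \cdots\ f^{(q-1)}(w_q)]$.

The *B-subdifferential* $\partial_{\mathrm B}f(p_0)$ is the set of limits of Jacobians at points of differentiability tending to $p_0$. A function is $PC^1$ if it is continuous and is locally a selection from finitely many $C^1$ functions [19]. The following result of Khan and Barton [4] will be used: if $f$ is $PC^1$ near $p_0$, then it is l-smooth at $p_0$, and $f'(p_0;M)M^{-1}\in\partial_{\mathrm B}f(p_0)$ for every nonsingular $M$.

### 2.3 Optimal Supports

For $F\subseteq G\subseteq[n]$, let $\mathrm{LP}(F,G,z,d)$ denote the program

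$$\min d^Tx\quad\text{s.t.}\quad Ax=z,\quad x_r\ge0\ \ (r\in G\setminus F),\quad x_r=0\ \ (r\notin G).\tag{2}$$

The variables in $F$ are free.

**Definition 2.2** If (2) has a solution, its *optimal support* is the set of $r\in G\setminus F$ such that $x_r>0$ in some solution.

Let $P$ be the union of $F$ and the optimal support. By strict complementarity [12], there are $x$ with $Ax=z$ and $s\in d+\operatorname{range}A^T$ such that

$$x>0\text{ on }P\setminus F,\qquad x=0\text{ off }P,\qquad s=0\text{ on }P,\qquad s>0\text{ on }G\setminus P.\tag{3}$$

**Remark 2.1** For an LP in standard form, interior-point methods identify the optimal support [20]. With any other solver, one can use the device of [21] and maximize $\sum_r\xi_r$ subject to

$$Ax=\theta z,\quad A^Ty\le\theta d,\quad d^Tx\le z^Ty,\quad 0\le\xi\le x,\quad \xi\le\mathbf 1,\quad\theta\ge1.$$

The feasible vectors $x/\theta$ are exactly the optimal solutions, and $\theta$ can be arbitrarily large. Hence the optimal $\xi$ is the indicator vector of the optimal support. All counts of LPs below therefore hold for an arbitrary exact solver, at the price of a constant factor in size.

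Consider a chain $\emptyset=F_{-1}\subseteq F_0\subseteq\dots\subseteq F_\nu\subseteq[n]$ with *layers* $L_j=F_j\setminus F_{j-1}$. A basis $B$ is *adapted* to the chain if, for each $j$, the columns indexed by $B\cap F_j$ span those indexed by $F_j$. One Gaussian elimination, scanning the layers in order and then the remaining columns, produces such a basis. It also gives the tableau $T=A_B^{-1}A$, whose rows are indexed by $B$.

**Lemma 2.2** *Let $B$ be adapted to the chain, and suppose that $\mathrm{LP}(F_{j-1},F_j,z_j,\gamma_j)$ has a solution for $j=0,\dots,\nu$. Then*

$$\min\sum_{j=0}^{\nu}s^B(\gamma_j)_{L_j}^Tx_{L_j}\quad\text{s.t.}\quad T_{B\cap L_j,\,L_j}\,x_{L_j}=x^B(z_j)_{B\cap L_j},\quad x_{L_j}\ge0\quad(0\le j\le\nu)\tag{4}$$

*has a solution, and its optimal support meets $L_j$ in the optimal support of the $j$th program. LP (4) has at most $m$ equations and $n$ variables.*

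*Proof:* See Appendix A. □

## 3 LD-Derivatives of Lexicographic Linear Programs

### 3.1 Existence of LD-Derivatives

**Proposition 3.1** *Under Assumption 2.1, the following are equivalent:*

*(a) $h$ is l-smooth at $p_0$;*

*(b) $h$ is continuous near $p_0$;*

*(c) $h$ is $PC^1$ near $p_0$.*

*They hold whenever $c_0,\dots,c_{k-1}$ are constant.*

*Proof:* By definition, (a) implies (b). By Lemma 2.1, $h$ is a selection from the finitely many maps $h^B$, so (b) implies (c). By [4], (c) implies (a).

If only $c_k$ and $b$ vary, the set on which a given basis is optimal is closed. Finitely many such sets cover a neighborhood of $p_0$, and $h$ is continuous on each of them. This gives (b). □

Fix $M=[w_1\ \cdots\ w_q]$ with $q\ge1$, and put

$$b_0=b(p_0),\quad c_{i0}=c_i(p_0),\qquad b_j=(Jb)w_j,\quad c_{ij}=(Jc_i)w_j\quad(1\le j\le q).$$

For every basis $B$, the product rule gives

$$h^B_i(p_0)=c_{i0}^Tx^B(b_0),\qquad Jh_i^B(p_0)w_j=c_{i0}^Tx^B(b_j)+c_{ij}^Tx^B(b_0).\tag{5}$$

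For $t\in\mathbb R^q$, let $p(t)=p_0+t_1w_1+t_1t_2w_2+\dots+t_1\cdots t_qw_q$.

**Lemma 3.1** *Let Assumption 2.1 hold and let $h$ be continuous near $p_0$. There are a basis $B^*$ and $\varepsilon_0>0$ such that:*

*(a) $B^*$ is optimal at $p(t)$ for all $t\in\,]0,\varepsilon_0]^q$;*

*(b) $x^{B^*}(b(p(t)))$ solves (1) at $p(t)$ for all $t\in[0,\varepsilon_0]^q$;*

*(c) $h(p_0)=h^{B^*}(p_0)$ and $h'(p_0;M)=Jh^{B^*}(p_0)M$.*

*Proof:* See Appendix A. □

The basis $B^*$ and all small parameters appear only in the proofs. The algorithm does not need them.

### 3.2 A Recursion for Optimal Supports

Let $d_0,\dots,d_K\in\mathbb R^n$ be a list of costs. For $0\le j\le q$, define

$$X_j(\varepsilon)=\{x\ge0:\ Ax=b_0+\varepsilon b_1+\dots+\varepsilon^jb_j\}.$$

Let $X_{ij}(\varepsilon)$ be the set of lexicographic minimizers of $(d_0^Tx,\dots,d_i^Tx)$ over $X_j(\varepsilon)$. Starting from $P_{i,-1}=\emptyset$ and $P_{-1,j}=[n]$, define, for $0\le i\le K$ and $0\le j\le q$,

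$$P_{ij}=P_{i,j-1}\ \cup\ \text{optimal support of }\mathrm{LP}(P_{i,j-1},P_{i-1,j},b_j,d_i).\tag{6}$$

**Proposition 3.2** *Suppose that $X_{Kj}(\varepsilon)\ne\emptyset$ for every $j$ and small $\varepsilon$. Then $P_{i,j-1}\subseteq P_{i-1,j}$, and every LP in (6) has a solution. Moreover, for small $\varepsilon$:*

*(a) $X_{ij}(\varepsilon)=\{x\in X_j(\varepsilon):\operatorname{supp}x\subseteq P_{ij}\}$;*

*(b) some point of $X_{ij}(\varepsilon)$ has support exactly $P_{ij}$;*

*(c) if $Ag=0$ and $\operatorname{supp}g\subseteq P_{ij}$, then $d_l^Tg=0$ for all $l\le i$.*

*Proof:* Use induction on $i+j$. Wherever (6) is defined, it gives $P_{i,j-1}\subseteq P_{ij}\subseteq P_{i-1,j}$. Hence $P_{i,j-1}\subseteq P_{i-1,j-1}\subseteq P_{i-1,j}$ for $i,j\ge1$. The required inclusion is trivial if $i=0$ or $j=0$.

*The LP in (6) is feasible.* Choose $x'\in X_j(\varepsilon)$ supported on $P_{i-1,j}$. It exists by induction if $i\ge1$, and by hypothesis if $i=0$. If $j\ge1$, choose $x''\in X_{i,j-1}(\varepsilon)$ with support $P_{i,j-1}$. If $j=0$, put $x''=0$. Then $(x'-x'')/\varepsilon^j$ solves $Ax=b_j$, vanishes off $P_{i-1,j}$, and is nonnegative off $P_{i,j-1}$.

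*The LP in (6) is bounded.* Otherwise there is $g$ with $Ag=0$ and $d_i^Tg<0$ that vanishes off $P_{i-1,j}$ and is nonnegative off $P_{i,j-1}$. If $i\ge1$, claim (c) at $(i-1,j)$ gives $d_l^Tg=0$ for $l<i$. If $j\ge1$, then $x''+\theta g$ lies in $X_{j-1}(\varepsilon)$ for small $\theta$ and is lexicographically better than $x''$, a contradiction. If $j=0$, then $g\ge0$, and the same contradiction arises at any point of the nonempty set $X_{i0}(\varepsilon)$.

*Claims (a)–(c).* Let $(x^{ij},s^{ij})$ be a pair (3) for the LP in (6), and use the same notation at earlier indices. Put

$$\bar x=\sum_{l=0}^j\varepsilon^lx^{il}.$$

This vector vanishes off $P_{ij}$. For $r\in P_{il}\setminus P_{i,l-1}$, the first nonzero coefficient of $\bar x_r$ is $x_r^{il}>0$. Thus, for small $\varepsilon$, the point $\bar x$ lies in $X_j(\varepsilon)$ and has support $P_{ij}$.

For $l\le i$, the vector $s^{lj}$ differs from $d_l$ by an element of $\operatorname{range}A^T$ and vanishes on $P_{lj}\supseteq P_{ij}$. This proves (c). It also shows that

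$$d_l^T(x-\bar x)=(s^{lj})^Tx\qquad\text{for all }x\in X_j(\varepsilon).$$

If $\operatorname{supp}x\subseteq P_{l-1,j}$, the right side is nonnegative, and it is zero exactly when $\operatorname{supp}x\subseteq P_{lj}$. Taking $l=0,\dots,i$ in turn proves (a) and (b). □

Along an antidiagonal $i+j=\tau$, the upper set of one LP in (6) is the lower set of the next. These LPs can therefore be merged by Lemma 2.2.

**Algorithm 3.1** The input is $A$, the vectors $b_0,\dots,b_q$, and costs $d_0,\dots,d_K$ with $K\ge q$.

1. Give every index in $[n]$ the label $0$. At any time, let $F_j$ be the set of indices with label at most $j$.
2. For $\tau=0,\dots,K$, perform the following round.
   - Form LP (4) for the chain $F_0\subseteq\dots\subseteq F_{\min(\tau,q)}$, with $z_j=b_j$ and $\gamma_j=d_{\tau-j}$.
   - Raise by one the label of each variable of this LP that is outside its optimal support.
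3. Return a basis $B$ adapted to the final chain $F_0\subseteq\dots\subseteq F_q$.

**Proposition 3.3** *Under the hypothesis of Proposition 3.2, all $K+1$ LPs of Algorithm 3.1 have solutions. At termination, $F_j=P_{K-j,j}$ for $0\le j\le q$.*

*Proof:* We show that $F_j=P_{\tau-1-j,j}$ for $j\le\min(\tau,q)$ before round $\tau$. For $j=\tau$ this holds because no label exceeds $\tau$, which also starts the induction.

Given the claim before round $\tau$, the $j$th program merged in (4) is the LP in (6) with $i=\tau-j$. Thus Lemma 2.2 applies. After the round, an index has label at most $j$ exactly when its old label was at most $j-1$, or was $j$ and it lies in the optimal support. By (6), the new set $F_j$ is $P_{\tau-j,j}$. □

### 3.3 Computation of LD-Derivatives

**Assumption 3.1** Assumption 2.1 holds and $h$ is continuous near $p_0$. The parameter splits as $p=(u,v)$, where $b$ depends only on $u$ and $C$ depends only on $v$. Either group may be absent.

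**Theorem 3.1** *Let Assumption 3.1 hold and let $M\in\mathbb R^{n_p\times q}$. Run Algorithm 3.1 with $K=k+q$ and*

$$d_\tau=\sum_{\substack{i+l=\tau\\0\le i\le k,\ 0\le l\le q}}c_{il}.\tag{7}$$

*The algorithm uses $k+q+2$ Gaussian eliminations and the optimal supports of $k+q+1$ solvable LPs in standard form, each with at most $m$ equations and $n$ variables. The returned basis satisfies*

$$h(p_0)=h^B(p_0),\qquad h'(p_0;M)=Jh^B(p_0)M.\tag{8}$$

*If $M$ is nonsingular, then $Jh^B(p_0)\in\partial_{\mathrm B}h(p_0)$.*

*Proof:* Take $B^*$ from Lemma 3.1 and write $p(t)=(u(t),v(t))$. Nonnegativity of the basic solution involves only $u$, and the reduced costs involve only $v$. Hence $B^*$ is optimal at $(u(t),v(t'))$ for all $t,t'\in\,]0,\varepsilon_0]^q$. After shrinking $\varepsilon_0$, continuity of $h$ shows that its basic solution solves (1) for all $t,t'\in[0,\varepsilon_0]^q$.

Fix $j$ and a small $\varepsilon$. Choose $t$ and $t'$ of the form $(\varepsilon,\dots,\varepsilon,0,\dots,0)$, with $j$ and $l$ nonzero entries respectively. It follows that

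$$x^*=\sum_{j'=0}^j\varepsilon^{j'}x^{B^*}(b_{j'})$$

is, for **every** $l\in\{0,\dots,q\}$, a lexicographic minimizer over $X_j(\varepsilon)$ for the costs

$$c_{i0}+\varepsilon c_{i1}+\dots+\varepsilon^lc_{il},\qquad i=0,\dots,k.\tag{9}$$

For $x\in X_j(\varepsilon)$, put $D_{il}=c_{il}^T(x-x^*)$. Suppose that $D_{i'l'}=0$ whenever $i'+l'<\tau$, and let $i+l=\tau$. Under the costs (9), the points $x$ and $x^*$ tie at the levels $0,\dots,i-1$ and differ by $\varepsilon^lD_{il}$ at level $i$. Therefore $D_{il}\ge0$. By (7), $d_\tau^T(x-x^*)\ge0$, with equality exactly when all $D_{il}$ with $i+l=\tau$ vanish. Induction on $\tau$ gives

$$X_{\tau j}(\varepsilon)=\{x\in X_j(\varepsilon):\ c_{il}^Tx=c_{il}^Tx^*\text{ whenever }i+l\le\tau\}.\tag{10}$$

In particular $x^*\in X_{Kj}(\varepsilon)$, so Propositions 3.2 and 3.3 apply.

It remains to compare $B$ with $B^*$. Let $\tau=K-j$, so that the final set $F_j$ is $P_{\tau j}$. By Proposition 3.2(a), $x^*$ is supported on $F_j$ for all small $\varepsilon$. The same is then true of its coefficient $x^{B^*}(b_j)$. Since $B$ is adapted, $x^B(b_j)$ is also supported on $F_j$. Thus

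$$g=x^B(b_j)-x^{B^*}(b_j)$$

satisfies $Ag=0$ and $\operatorname{supp}g\subseteq P_{\tau j}$. Take $\bar x$ as in Proposition 3.2(b). Both $\bar x$ and $\bar x+\theta g$ lie in $X_{\tau j}(\varepsilon)$ for small $\theta$. By (10),

$$c_{il}^Tx^B(b_j)=c_{il}^Tx^{B^*}(b_j)\qquad\text{whenever }i+l+j\le k+q.$$

This covers every term in (5), because each has $l=0$ or $j=0$. Lemma 3.1(c) now gives (8). The last assertion follows from Proposition 3.1 and [4]. □

**Corollary 3.1** *Let Assumption 2.1 hold and let $C$ be constant. Then (8) holds after $k+q+1$ LPs, using the costs $c_0,\dots,c_k$ followed by $q$ zero vectors. This includes the settings of [7, Proposition 3.4, Corollary 3.1 and Remark 3.3].*

*Proof:* Continuity follows from Proposition 3.1. Assumptions 3.1 and 3.2 of [7] each imply Assumption 2.1. □

**Remark 3.1** Only the labels pass from one round to the next. The coefficients of (4) are tableau entries, basic solutions and reduced costs of the input, so encoding lengths do not accumulate for rational data. If $A$ is totally unimodular, so is the matrix of every LP (4). The returned basis need not be feasible, since it is used only in (8).

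**Corollary 3.2** *Let Assumption 3.1 hold. For every $w$ outside a finite union of proper subspaces of $\mathbb R^{n_p}$, the algorithm of Theorem 3.1 with $M=[w]$ uses $k+2$ LPs and returns a basis with $Jh^B(p_0)\in\partial_{\mathrm B}h(p_0)$.*

*Proof:* Exclude $w=0$ and the kernels of the finitely many nonzero matrices $Jh^{B_1}(p_0)-Jh^{B_2}(p_0)$. Complete $w$ to a nonsingular matrix with first column $w$. For that matrix, Theorem 3.1 provides a basis $B'$ with $Jh^{B'}(p_0)\in\partial_{\mathrm B}h(p_0)$. Moreover,

$$Jh^{B'}(p_0)w=h'(p_0;w)=Jh^B(p_0)w.$$

By the choice of $w$, the two Jacobians are equal. □

If $b(p)=p$ and $C$ is constant, any optimal basis already gives an element of $\partial_{\mathrm B}h(p_0)$. Corollary 3.2 matters when the costs vary or the right-hand side moves in a subspace. A basis that is optimal at $p_0$ may then be optimal on no open set of parameters.

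The chain rule [4] extends Theorem 3.1 to compositions of $h$ with l-smooth maps. If $b$ and $C$ share parameters and only the resulting function is known to be continuous, the sums (7) can give a wrong answer (Appendix B). A longer list of costs covers that case.

**Proposition 3.4** *Let Assumption 2.1 hold and let $h$ be continuous near $p_0$. Run Algorithm 3.1 with the list $c_{00},\dots,c_{0q},c_{10},\dots,c_{kq}$, followed by $q$ zero vectors. Then (8) holds after $(k+1)(q+1)+q$ LPs.*

*Proof:* Apply Lemma 3.1(a) with $t=(\varepsilon,\dots,\varepsilon)$ and small $\varepsilon$. It shows that the reduced costs of $B^*$ for this list have lexicographically nonnegative rows. The point $x^*$ in the proof of Theorem 3.1 is nonnegative by Lemma 3.1(b), so it lies in $X_{Kj}(\varepsilon)$ by Lemma 2.1. Each $c_{il}$ occurs among $d_0,\dots,d_{K-q}$, so $c_{il}^Tx$ is constant on $X_{K-j,j}(\varepsilon)$. The comparison of $B$ with $B^*$ in that proof applies with this fact in place of (10). □

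### 3.4 Perturbations of the Constraint Matrix

Let $C$ be constant and fix a matrix $R$ with $n$ columns. Take the parameter to be $p=(z,Z,\Gamma)$, where the matrices $Z$ and $\Gamma$ vary freely, and define

$$\tilde h(p)=\operatorname{lex\,min}\{(C^T+\Gamma R)x:\ (A+ZR)x=z,\ x\ge0\}.\tag{11}$$

If $R$ selects some coordinates, (11) allows arbitrary changes in the corresponding columns and costs. If $R$ is the identity, all data vary.

Write $H(z)=\tilde h(z,0,0)$. Let $Y(z)$ be the set of minimizers of $c_0^Tx$ subject to $Ax=z$, $x\ge0$.

**Theorem 3.2** *Let $A$ have full row rank, let $z_0$ be interior to $\operatorname{cone}A$, and let (11) have a solution at $p_0=(z_0,0,0)$. Consider the condition*

$$Rx\text{ is constant on }Y(z)\text{ for each }z\text{ near }z_0.\tag{U}$$

*(a) If (U) holds, then $\tilde h$ is finite and $PC^1$ near $p_0$. Let $\xi_0$ be the value of $Rx$ on $Y(z_0)$. Then $\tilde h$ has the same value and LD-derivatives at $p_0$ as*

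$$p\mapsto H(z-Z\xi_0)+\Gamma\xi_0.$$

*For $q$ directions, these are obtained from $k+q+1$ LPs of the form (4).*

*(b) If $k\ge1$ and $\tilde h$ is finite and continuous near $p_0$, then (U) holds.*

*Proof:* See Appendix A. □

**Remark 3.2** Condition (U) is automatic for $R=c_0^T$. In a flux balance model whose first objective is growth, this choice perturbs the biomass column. At interior right-hand sides, sensitivities to the biomass composition therefore need no further regularity condition.

## 4 Example

**Example 4.1** The LLP of [7, Appendix C] has

$$A=\begin{bmatrix}1&0&1&0\\1&1&0&1\end{bmatrix},\qquad b(p)=p,\qquad c_0=-e_1,\qquad c_1=-e_2.$$

Let $p_0=(1,1)$ and $M=\operatorname{diag}(-1,1)$, so that $k=1$ and $q=2$. The basis $B=\{1,2\}$ is adapted in every round. Its tableau has rows $(1,0,1,0)$ and $(0,1,-1,1)$. The basic values for $b_0,b_1,b_2$ are $(1,0)$, $(-1,1)$ and $(0,1)$. The reduced costs of $c_0$ and $c_1$ are $(0,0,1,0)$ and $(0,0,-1,1)$.

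**Table 1** The rounds of Algorithm 3.1. All variables are nonnegative.

| $\tau$ | Objective | Equations | Optimal support | New labels |
|---|---|---|---|---|
| 0 | $x_3$ | $x_1+x_3=1,\ x_2-x_3+x_4=0$ | $\{1\}$ | $(0,1,1,1)$ |
| 1 | $x_3$ | $x_1=1,\ x_2-x_3+x_4=1$ | $\{1,2,4\}$ | $(0,1,2,1)$ |
| 2 | $x_3+x_4$ | $x_1=1,\ x_2+x_4=1$ | $\{1,2\}$ | $(0,1,3,2)$ |
| 3 | $x_4$ | $x_1=1,\ x_2=1$ | $\{1,2\}$ | $(0,1,3,3)$ |

The returned basis gives $h^B(p)=(-p_1,\ p_1-p_2)$. Hence

$$h'(p_0;M)=\begin{bmatrix}-1&0\\1&-1\end{bmatrix}M=\begin{bmatrix}1&0\\-1&-1\end{bmatrix},$$

in agreement with [7]. Four LPs are used in place of six. For the seven objectives of the bioreactor model in [7, Example 4.1], the count per LLP falls from $7(q+1)$ to $q+7$.

## 5 Conclusions

The optimal values of a lexicographic linear program and their lexicographic directional derivative with respect to the right-hand side can be found from $k+q+1$ linear programs of at most the original size. The count is unchanged for separately parameterized affine costs under continuity, and for the matrix perturbations (11) under the hypotheses of Theorem 3.2(a).

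No lower bound on the number of linear programs is claimed. It remains open whether an additive count is possible in the setting of Proposition 3.4. Efficient tests for continuity and for (U), and running times on genome-scale models, are left for future work.

## Appendices

### Appendix A

**Proof of Lemma 2.2.** Adaptedness gives $T_{rr'}=0$ whenever $r'\in F_l$ and $r\in B\setminus F_l$. Write the equations of the $j$th program as $Tx=x^B(z_j)_B$, with $x$ supported on $F_j$. Its rows fall into three groups.

- Rows in $B\setminus F_j$ have zero left side. They hold identically, because the program is feasible.
- Rows in $B\cap L_j$ involve only $x_{L_j}$. They are the equations of the $j$th block of (4).
- Each row in $B\cap F_{j-1}$ contains a free basic variable that appears in no other row. These rows can be satisfied for any values of the other variables.

On feasible points, $\gamma_j^Tx$ differs from $s^B(\gamma_j)^Tx$ by a constant. The vector $s^B(\gamma_j)$ vanishes on $B$. It also vanishes on $F_{j-1}\setminus B$, since those variables can be changed arbitrarily and the program is bounded.

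Thus the solutions of the $j$th block are exactly the restrictions to $L_j$ of the solutions of the $j$th program. The blocks have disjoint variables, and their rows are indexed by disjoint subsets of $B$. All claims follow. □

**Proof of Lemma 3.1.** For an affine scalar function $\varphi$,

$$\varphi(p(t))=\varphi_0+t_1\varphi_1+\dots+t_1\cdots t_q\varphi_q$$

with constant coefficients. If $\varepsilon_0$ is small, then throughout $]0,\varepsilon_0]^q$ this expression has the sign of its first nonzero coefficient, or is identically zero. Optimality of a basis depends on the signs of finitely many affine functions. Lemma 2.1 therefore gives (a).

Shrink $\varepsilon_0$ so that all points $p(t)$ lie in a neighborhood where $h$ is continuous. Nonnegativity of the basic solution and the equality $h=h^{B^*}$ then pass to the closed cube. This proves (b).

By Proposition 3.1, $f=h-h^{B^*}$ is l-smooth at $p_0$. By (b), $f(p(t))=0$ on $[0,\varepsilon_0]^q$. Put

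$$y_q=w_q,\qquad y_j=w_j+t_{j+1}y_{j+1}\quad(1\le j<q).$$

Then $p(t)=p_0+t_1y_1$, and $y_j$ depends only on $t_{j+1},\dots,t_q$. Differentiating at $t_1=0$ from the right gives $f^{(0)}(y_1)=0$.

Suppose that $f^{(j-1)}(y_j)=0$ on the cube, with $j<q$. Setting $t_{j+1}=0$ gives $f^{(j-1)}(w_j)=0$. Differentiating there from the right gives $f^{(j)}(y_{j+1})=0$. By induction $f'(p_0;M)=0$, which proves (c). □

**Proof of Theorem 3.2.** (a) By Lemma 2.1, finitely many closed convex cones cover $\operatorname{cone}A$, on each of which one basis is optimal. Hence $H$ is Lipschitz on $\operatorname{cone}A$, say with constant $L$, and is $PC^1$ in its interior.

Choose a closed ball $U\subset\operatorname{cone}A$ about $z_0$ on which (U) holds. Let $\rho(z)$ be the value of $Rx$ on $Y(z)$. Where $B$ is optimal, $\rho(z)=N_Bz:=Rx^B(z)$. Thus $\rho$ is Lipschitz on $U$.

Hoffman's theorem [22] bounds the distance to a nonempty polyhedron by the constraint violation times a constant that depends only on the constraint matrix. Applied to $Y(z')$, it gives $\kappa>0$ such that

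$$\|Rx-\rho(z')\|\le\kappa\,(c_0^Tx-H_0(z'))\qquad\text{if }z'\in U,\ Ax=z',\ x\ge0.\tag{12}$$

For $p$ near $p_0$, the map $\xi\mapsto\rho(z-Z\xi)$ is defined and $\tfrac12$-Lipschitz on $\|\xi-\xi_0\|\le2$. It sends the closed unit ball about $\xi_0$ into itself. Its fixed point $\xi=\xi(p)$ is Lipschitz in $p$ and equals $(I+N_BZ)^{-1}N_Bz$ for some $B$. Hence $\xi(\cdot)$ is $PC^1$, and $\xi(p_0)=\xi_0$.

Let $\Gamma_0$ be the first row of $\Gamma$. Points of $Y(z-Z\xi)$ satisfy $Rx=\xi$. They are therefore feasible in (11), with first objective value

$$V=H_0(z-Z\xi)+\Gamma_0\xi.$$

Every other feasible point with $Rx=\xi$ has a larger first objective value.

Now let $x$ be feasible in (11), with $\xi'=Rx$ and $0<\|\xi'-\xi\|\le1$. Put $z'=z-Z\xi'$, so that $Ax=z'$. By (12) and the contraction property,

$$\|\xi'-\xi\|\le\kappa\,(c_0^Tx-H_0(z'))+\tfrac12\|\xi'-\xi\|.$$

Consequently,

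$$c_0^Tx+\Gamma_0\xi'\ \ge\ V+\Big(\frac1{2\kappa}-L\|Z\|-\|\Gamma_0\|\Big)\|\xi'-\xi\|\ >\ V$$

for $p$ near $p_0$. If $\|Rx-\xi\|>1$, apply this inequality on the segment from $x$ to a point of $Y(z-Z\xi)$. By linearity, the value at $x$ again exceeds $V$.

The first level of (11) thus has solution set $Y(z-Z\xi)$, on which $Rx=\xi$. Therefore

$$\tilde h(p)=H(z-Z\xi(p))+\Gamma\xi(p)=H(z-Z\xi_0)+\Gamma\xi_0+O(\|p-p_0\|^2).$$

The first expression shows that $\tilde h$ is $PC^1$. The second shows that the two functions in the statement have the same directional derivative at $p_0$, and hence the same LD-derivatives.

Finally, apply Corollary 3.1 with $b(p)=z-Z\xi_0$. Round 0 uses only $z_0$ and $c_0$, and it finds $P_{00}$. By Proposition 3.2, the solutions of $Ax=z_0$ supported on $P_{00}$ form the affine hull of $Y(z_0)$. Any one of them gives $\xi_0=Rx$. So $b_1,\dots,b_q$ are available in round 1 without an additional LP.

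(b) Fix $z$ close to $z_0$, and suppose that $f^Tx$ is not constant on $Y(z)$ for some row $f^T$ of $R$. Take $Z=0$, and choose $\Gamma$ to add $\pm\theta f$ to $c_0$ and $\eta f$ to $c_1$.

For small $\theta>0$, the first level has a solution by hypothesis. Comparing the finitely many vertices and extreme rays shows that its solution set is the set $Y^\pm$ of minimizers of $\pm f^Tx$ over $Y(z)$. On these two sets, $f^Tx$ takes distinct constant values $f^\pm$. The second optimal value is

$$\min_{x\in Y^\pm}c_1^Tx+\eta f^\pm,$$

which does not depend on $\theta$. Continuity at $\theta=0$ makes the two values equal for all $\eta$ near zero. Hence $f^+=f^-$, a contradiction. □

### Appendix B

**Numerical weights.** Let $k\ge1$ and $N>1$. On $[0,1]^k$, take the objectives

$$x_1,\quad x_2-Nx_1,\quad\dots,\quad x_k-Nx_{k-1},\quad -Nx_k.$$

The lexicographic minimizer is $0$. In a sum with positive weights $\omega_0,\dots,\omega_k$, the coefficient of $x_i$ is $\omega_{i-1}-N\omega_i$. The origin minimizes that sum only if $\omega_0\ge N^k\omega_k$.

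**Continuity.** Take the constraint $x_1+x_2=u$ and the cost $c_0=ve_1$, near $(u,v)=(1,0)$. If $c_1=e_1$, then $h_1$ jumps at $v=0$. If $c_1=-ve_1$, then

$$h(u,v)=(u\min\{0,v\},\ -u\min\{0,v\})$$

is continuous. Theorem 3.1 therefore covers cases in which the parameters break ties at a level other than the last.

**Shared parameters.** Take the constraint $x_1+x_2-x_3=p$ and the costs $c_0=e_3$, $c_1=pe_1$, $c_2=-2e_1$. Then $h(p)=(\max\{0,-p\},0,0)$ is continuous and $h'(0;1)=0$. For $M=[1]$, the sums (7) are $e_3,\,0,\,-e_1,\,0$. They lead to $B=\{1\}$, for which $Jh_2^B(0)=-2$. The splitting $p=(u,v)$ thus cannot be omitted from Theorem 3.1.

## References

1. Harwood, S.M., Höffner, K., Barton, P.I.: Efficient solution of ordinary differential equations with a parametric lexicographic linear program embedded. Numer. Math. **133**(4), 623–653 (2016)
2. Isermann, H.: Linear lexicographic optimization. OR Spektrum **4**, 223–228 (1982)
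3. Nesterov, Y.: Lexicographic differentiation of nonsmooth functions. Math. Program. **104**, 669–700 (2005)
4. Khan, K.A., Barton, P.I.: A vector forward mode of automatic differentiation for generalized derivative evaluation. Optim. Methods Softw. **30**(6), 1185–1212 (2015)
5. Höffner, K., Khan, K.A., Barton, P.I.: Generalized derivatives of dynamic systems with a linear program embedded. Automatica **63**, 198–208 (2016)
6. Song, Y., Barton, P.I.: Generalized derivatives of optimal-value functions with parameterized convex programs embedded. J. Glob. Optim. (2024)
7. Gomez, J.A., Höffner, K., Khan, K.A., Barton, P.I.: Generalized derivatives of lexicographic linear programs. J. Optim. Theory Appl. **178**(2), 477–501 (2018)
8. Dantzig, G.B., Orden, A., Wolfe, P.: The generalized simplex method for minimizing a linear form under linear inequality restraints. Pacific J. Math. **5**, 183–195 (1955)
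9. Jones, C.N., Kerrigan, E.C., Maciejowski, J.M.: Lexicographic perturbation for multiparametric linear programming with applications to control. Automatica **43**(10), 1808–1816 (2007)
10. Fiaschi, L., Cococcioni, M.: A non-Archimedean interior point method for solving lexicographic multi-objective quadratic programming problems. arXiv:2110.15658 (2021)
11. Sherali, H.D.: Equivalent weights for lexicographic multi-objective programs: characterizations and computations. Eur. J. Oper. Res. **11**(4), 367–379 (1982)
12. Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53–97. Princeton University Press (1956)
13. Adler, I., Monteiro, R.D.C.: A geometric view of parametric linear programming. Algorithmica **8**, 161–176 (1992)
14. Tellache, N.E., Meunier, F., Parmentier, A.: Linear lexicographic optimization and preferential bidding system. arXiv:2201.08907 (2022)
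15. Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. **34**(2), 250–256 (1986)
16. Dadush, D., Natura, B., Végh, L.A.: Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. arXiv:2009.04942 (2020)
17. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
18. Lamport, L.: The parallel execution of DO loops. Commun. ACM **17**(2), 83–93 (1974)
19. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
20. Mehrotra, S., Ye, Y.: Finding an interior point in the optimal face of linear programs. Math. Program. **62**, 497–515 (1993)
21. Freund, R.M., Roundy, R., Todd, M.J.: Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. Working Paper 1674-85, MIT Sloan School of Management (1985)
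22. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
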